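# Online edge-connectivity augmentation over symmetric parity families by hyperedges of given sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F$ be a nonempty symmetric parity family, and let $H$ be a hypergraph whose hyperedges of size at most $\rho$ connect its vertex set. Suppose that sizes $\nu_1,\nu_2,\dots$, each at least $\max\{2,\rho-1\}$, are revealed one at a time. We show that a new hyperedge of at most the given size can be chosen at each step so that, at every moment, the minimum $\mathcal F$-cut is as large as any choice of hyperedges of these sizes could make it. We also give a min–max formula for this value. For a connected graph and sizes equal to 2, the formula is Szigeti's augmentation theorem. The result holds for local edge-connectivity requirements as well, and the bound $\rho-1$ cannot be lowered.

*Keywords:* Parity families; Edge-connectivity augmentation; Hypergraphs; Successive augmentation

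## 1. Introduction

Szigeti [13] determined the minimum number of edges that must be added to a connected graph so that every cut of a symmetric parity family $\mathcal F$ has at least $k\ge2$ edges. His theorem covers $T$-cuts and global edge-connectivity.

The purpose of this paper is to strengthen that theorem in three respects at once.

- The starting graph may be replaced by any hypergraph whose hyperedges of size at most $\rho$ connect the vertex set.
- The new edges may be replaced by hyperedges of arbitrary given sizes, provided that each size is at least $\max\{2,\rho-1\}$. For connected graphs, and connected hypergraphs of rank 3, this allows all sizes from 2 upwards.
- Each hyperedge is chosen without knowing the target $k$ or the later sizes, and every initial segment of the resulting sequence is optimal.

Our main result (Theorem 1) is proved for a class of requirement functions that includes both symmetric parity families and local edge-connectivity requirements. Some restriction on the sizes is necessary. An example shows that the formula fails for size $\rho-2$. Moreover, local edge-connectivity augmentation of a hypergraph by graph edges is NP-complete [5].

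The closest earlier results are the following. Nested optimal augmentations of a graph by graph edges were found by Naor, Gusfield and Martel [10] for global edge-connectivity, and by Cheng and Jordán [4] also for local requirements. For a single target, Jordán and Szigeti [8] solved local augmentation of a graph by stars of given degrees, which includes hyperedges of sizes 2 and 3. Király [9] treated hyperedges of one common size for symmetric crossing supermodular functions, a class that does not contain the $T$-cut problem.

For symmetric skew-supermodular functions, Szigeti [12] minimized the total size of the new hyperedges. Bernáth and Király showed that they can be chosen of nearly equal size [2]. For local requirements, they also showed that all but one can be graph edges, the last one respecting the rank of the given hypergraph [3]. Strongly polynomial algorithms for the problems of [2,12] appear in [1]. In these results the sizes are produced by the theorem and cannot be prescribed freely. To our knowledge, Theorem 1 is new for local requirements too, and for $T$-cuts its online statement is new already when all sizes are 2.

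We use Frank's method of minimal degree vectors [6], together with the analysis of minimal sets of maximum deficiency from [2,3,12]. Lemma 2 extends a lemma proved for local requirements in [3]. The final induction is modelled on Ryser's construction of 0–1 matrices [11].

Sections 2 and 3 contain definitions and standard facts. In Section 4 we study the sets of maximum deficiency. This is used in Section 5 to find one hyperedge that is a best choice for all targets simultaneously. The augmentation theorems follow in Section 6.

## 2. Definitions

Let $H$ be a hypergraph on $V$. Hyperedges have at least two vertices and may be repeated. A hyperedge **crosses** $X\subseteq V$ if it meets both $X$ and $V-X$. The number of hyperedges crossing $X$ is denoted by $d_H(X)$, and $d_e$ is this function for a single hyperedge $e$. For all $X,Y\subseteq V$,

$$d_H(X)+d_H(Y)\ge d_H(X\cap Y)+d_H(X\cup Y),\tag{1}$$

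$$d_H(X)+d_H(Y)\ge d_H(X-Y)+d_H(Y-X).\tag{2}$$

If (1) holds with equality, then every hyperedge meeting $X-Y$ and $Y-X$ also meets $X\cap Y$. If (2) holds with equality, then every hyperedge meeting $X\cap Y$ and $V-(X\cup Y)$ also meets $X-Y$ and $Y-X$. All these statements can be checked for one hyperedge at a time.

We call $H$ **$\rho$-linked** if every nonempty proper subset of $V$ is crossed by a hyperedge of size at most $\rho$. Connected graphs are 2-linked, and connected hypergraphs of rank $\rho$ are $\rho$-linked. The property is preserved when hyperedges of any size are added.

A **requirement function** is a function $r:2^V\to\mathbb Z\cup\{-\infty\}$, not identically $-\infty$, with $r(\emptyset)=-\infty$, that is symmetric and skew-supermodular. This means that $r(X)=r(V-X)$ and that all $X,Y\subseteq V$ satisfy at least one of

$$r(X)+r(Y)\le r(X\cap Y)+r(X\cup Y),\tag{3}$$

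$$r(X)+r(Y)\le r(X-Y)+r(Y-X).\tag{4}$$

By (1) and (2), $r+k-d_H$ is again a requirement function for every integer $k$. We say that $H$ **covers** $r$ if $d_H\ge r$. We call $r$ **tame** if

$$r(X\cup Y)\le\max\{r(X),r(Y)\}\quad\text{for all disjoint }X,Y\text{ with }r(X),r(Y)\text{ finite}.$$

There are two main examples of tame requirement functions.

1. A family $\mathcal F$ of subsets of $V$ is a **symmetric parity family** if it avoids $\emptyset$ and $V$, is closed under complementation, and the union of two disjoint non-members is a non-member. For $X,Y\in\mathcal F$, either $X\cap Y,X\cup Y\in\mathcal F$ or $X-Y,Y-X\in\mathcal F$ [13, Claim 1]. So, for nonempty $\mathcal F$, the function $r_{\mathcal F}$ equal to $0$ on $\mathcal F$ and to $-\infty$ elsewhere is a tame requirement function. We write $\lambda_{\mathcal F}(H)=\min\{d_H(X):X\in\mathcal F\}$.
2. Given symmetric local requirements $R(u,v)\in\mathbb Z_+$, put $r(X)=\max\{R(u,v):u\in X,\ v\notin X\}$ for $\emptyset\ne X\ne V$. This function is skew-supermodular [6], and it is clearly tame.

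For a requirement function $q$, let $\alpha(q)$ be the maximum of $\sum_{X\in\mathcal X}q(X)$ over all subpartitions $\mathcal X$ of $V$, including the empty one. A **$q$-transversal** is a vector $m\in\mathbb Z_+^V$ with $m(X)\ge q(X)$ for all $X$, where $m(X)=\sum_{v\in X}m(v)$. A set is **tight** if equality holds for it. Every $q$-transversal satisfies $m(V)\ge\alpha(q)$.

We write $X+v$ for $X\cup\{v\}$, and $\chi_X$ for the characteristic vector of $X$.

## 3. Preliminaries

Let $m$ be a $q$-transversal and put $\sigma=m-q\ge0$. By (3) and (4), all $X,Y$ satisfy at least one of

$$\sigma(X)+\sigma(Y)\ge\sigma(X\cap Y)+\sigma(X\cup Y),\tag{5}$$

$$\sigma(X)+\sigma(Y)\ge\sigma(X-Y)+\sigma(Y-X)+2m(X\cap Y).\tag{6}$$

**Lemma 1** (Frank [6]). *If $m$ is a minimal $q$-transversal, then every $v$ with $m(v)>0$ lies in a tight set, and $m(V)=\alpha(q)$.*

**Proof.** The first statement follows from minimality. Cover the support of $m$ by tight sets of minimum total size. If two of them intersect, then (5) lets us replace them by their union, or (6) lets us replace them by their differences. Hence they are disjoint, and $m(V)\le\alpha(q)$. □

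From now until the end of Section 5, let $r$ be a requirement function, $p=r-d_H$ and $M=\max p$. A set $X$ with $p(X)=M$ is a **maximizer**, and a minimal maximizer is a **core**. The complement of a maximizer is a maximizer.

**Claim 1.** *Any two maximizers $X,Y$ are of at least one of the following types.*

- *Type $\cap$: the sets $X\cap Y$ and $X\cup Y$ are maximizers, and (1) holds with equality.*
- *Type $-$: the sets $X-Y$ and $Y-X$ are maximizers, and (2) holds with equality.*

**Proof.** If $r$ satisfies (3), then subtracting (1) gives $2M\le p(X\cap Y)+p(X\cup Y)\le 2M$, so equality holds throughout. If $r$ satisfies (4), use (2) instead. □

By Claim 1, a core is contained in every maximizer that it meets. In particular, the cores are pairwise disjoint. There are at least two of them, since every maximizer and its complement each contain one.

## 4. Traces of maximizers

In this section $r$ is tame and $H$ is $\rho$-linked. Let $Z$ consist of one vertex from each core, and put $t=|Z|$. Every maximizer meets $Z$. A subset of $Z$ is a **trace** if it equals $X\cap Z$ for some maximizer $X$. If $S$ is a trace, then so is $Z-S$. Our aim is to find a subset of $Z$ of prescribed size that is not a trace.

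We begin with a reduction. Let $T$ be a maximizer with $T\cap Z=\{z\}$, and let $X$ be any maximizer. If $z\in X$, then $T-X$ misses $Z$, so $X\cup T$ is a maximizer by Claim 1. If $z\notin X$, then $X\cap T$ misses $Z$, so $X-T$ is a maximizer.

Thus contracting $T$ into $z$ does not change the family of traces. It also keeps $r$ tame and $H$ $\rho$-linked, where hyperedges reduced to one vertex are deleted. By repeating such contractions, we may assume throughout this section that

$$\text{the maximizers with exactly one vertex in }Z\text{ are the singletons }\{z\},\ z\in Z.\tag{7}$$

**Claim 2.** *Let $W$ and $B$ be disjoint sets with $W\ne\emptyset$ and $|B|\ge3$. Suppose that (2) holds with equality for $W+i$ and $W+j$, for all distinct $i,j\in B$. Then $|B|+1\le\rho$.*

**Proof.** Let $e$ be a hyperedge of size at most $\rho$ crossing $W$, and let $v\in e-W$. By the equality condition for (2), $e$ contains any two vertices of $B-\{v\}$. Hence $e$ contains $B$, and it also meets $W$. □

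**Lemma 2.** *If $t\ge4$ and every two-element subset of $Z$ is a trace, then $t\le\rho$.*

**Proof.** For distinct $i,j\in Z$, let $X_{ij}$ be a minimal maximizer with trace $\{i,j\}$, and put $Y_{ij}=X_{ij}-Z$. By Claim 1 and minimality, $X_{ij}$ is contained in every maximizer that contains $i$ and $j$. It is also disjoint from every maximizer that avoids $i$ and $j$. In particular, disjoint pairs have disjoint sets $Y_{ij}$.

For distinct $i,j,l\in Z$, apply Claim 1 and (7) to $X_{ij}$ and $X_{il}$. At least one of the following holds, and we say that it holds *at $i$*.

- $(-)$: We have $Y_{ij}=Y_{il}$, and (2) holds with equality. So every hyperedge meeting $Y_{ij}+i$ and $V-(X_{ij}\cup X_{il})$ contains $j$ and $l$.
- $(\cap)$: We have $Y_{ij}\cap Y_{il}=\emptyset$ and $Y_{jl}\subseteq Y_{ij}\cup Y_{il}$. Every hyperedge meeting $Y_{ij}+j$ and $Y_{il}+l$ contains $i$.

**Claim 3.** *If $Y_{jl}$ is nonempty and differs from both $Y_{ij}$ and $Y_{il}$, then $Y_{ij}=Y_{il}$, and every hyperedge crossing $Y_{ij}+i$ contains $j$ and $l$.*

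*Proof.* At $j$ and at $l$, alternative $(\cap)$ must hold. So $Y_{jl}$ is disjoint from $Y_{ij}\cup Y_{il}$, and therefore $(-)$ holds at $i$.

Let $e$ cross $Y_{ij}+i$. If $e$ meets $V-(X_{ij}\cup X_{il})$, then it contains $j$ and $l$ by $(-)$. Otherwise it contains one of them, say $j$, and then it contains $l$ by $(\cap)$ at $l$. □

Suppose first that all sets $Y_{ij}$ are empty. Choose $i\in Z$ with $r(\{i\})$ minimum. Tameness gives $r(\{i,j\})\le r(\{j\})$ for every $j\in Z-\{i\}$. Both sets are maximizers, so $d_H(\{i,j\})\le d_H(\{j\})$. Hence (2) holds with equality for any two sets $\{i,j\}$ and $\{i,l\}$. Claim 2, with $W=\{i\}$ and $B=Z-\{i\}$, gives $t\le\rho$.

Now suppose that some $Y_{ij}$ is nonempty. For a nonempty set $Y$, consider the pairs $\{j,l\}$ with $Y_{jl}=Y$, and let $N$ be their union. Choose $Y$ so that $N$ is largest. These pairs intersect each other, so they form a star or a triangle on $N$.

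If $N=Z$, they form a star, because $t\ge4$. Let $i$ be its centre. Since $Y\ne\emptyset$, alternative $(-)$ always holds at $i$. Claim 2, with $W=Y+i$ and $B=Z-\{i\}$, gives $t\le\rho$.

So let $N\ne Z$, and take $i\in Z-N$. By Claim 3, the set $Y_{ij}$ is the same for all $j\in N$. By the choice of $Y$, it is empty. Claim 3 then shows that

$$\text{every hyperedge containing a vertex of }Z-N\text{ contains }N.\tag{8}$$

Let $E_i$ denote the set of hyperedges containing $i$. We show that $E_i$ and $E_{i'}$ are comparable for distinct $i,i'\in Z-N$. Fix distinct $j,l\in N$.

- If $Y_{ii'}\ne\emptyset$, then Claim 3, applied to the pair $\{i,i'\}$ and the vertex $j$, gives $E_j\subseteq E_{i'}$. By (8), $E_i\subseteq E_j\subseteq E_{i'}$.
- If $Y_{ii'}=\emptyset$, consider $X_{ii'}=\{i,i'\}$ and $X_{ij}=\{i,j\}$. Under $(-)$, every hyperedge of $E_i$ contains $l$ by (8), and hence contains $i'$. Under $(\cap)$, every hyperedge of $E_{i'}$ contains $j$ by (8), and hence contains $i$.

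Choose $i\in Z-N$ with $E_i$ smallest. Every hyperedge containing $i$ then contains $Z$. One of these hyperedges has size at most $\rho$, so $t\le\rho$. □

**Lemma 3.** *If $\nu\ge\max\{2,\rho-1\}$ and $t\ge\nu+2$, then some $\nu$-element subset of $Z$ is not a trace.*

**Proof.** We have $t\ge4$ and $t>\rho$. By Lemma 2, some pair is not a trace. Its complement in $Z$ is not a trace either, and it has $t-2\ge\nu$ elements. It therefore suffices to prove the following: if $B$ is not a trace and $\nu<|B|\le t-2$, then $B-\{i\}$ is not a trace for some $i\in B$.

Suppose not, and put $A=Z-B$. For every $i\in B$ there is then a maximizer $X_i$ with trace $A+i$. Since $A$ is not a trace, any two of these sets are of type $-$. By (7), $X_i-X_j=\{i\}$ for all distinct $i,j\in B$. So $X_i=W+i$ for a set $W\supseteq A$ that does not depend on $i$. Claim 2 now gives $\rho\ge|B|+1\ge\nu+2$, a contradiction. □

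## 5. Adding one hyperedge

We return to an arbitrary hypergraph $H$ and an arbitrary requirement function $r$. Fix an integer $\nu\ge2$. For every integer $j$, put

$$p_j=p-M+j,\qquad a_j=\alpha(p_j),\qquad b_j=\max\{a_j-\nu,\ a_{j-1}\}.$$

A hyperedge of size $\nu$ lowers each value of $p_j$ by at most one, and it lowers the sum over a subpartition by at most $\nu$. So it cannot bring $\alpha(p_j)$ below $b_j$. The next lemma says that one hyperedge attains this bound for all $j$, with a single harmless exception.

**Lemma 4.**

*(a) If $r$ is tame and $H$ is $(\nu+1)$-linked, then there is a hyperedge $e$ with $|e|\le\nu$ such that, for every integer $j$, either $\alpha(p_j-d_e)\le b_j$, or $b_j=1$ and $\alpha(p_j-d_e)\le2$.*

*(b) For any $r$ and $H$, there is a hyperedge $e$ with $|e|\le\nu+1$ such that $\alpha(p_j-d_e)\le b_j$ for every integer $j$.*

**Proof.** There is nothing to prove for $j\le0$. There are finitely many candidates for $e$, so it suffices to find, for each $n\ge1$, one that works for $1\le j\le n$.

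Let $m_n$ be a minimal $p_n$-transversal. For $j=n,\dots,1$, choose a minimal $p_{j-1}$-transversal $m_{j-1}\le m_j$. Then $m_0=0$, and $m_j(V)=a_j$ by Lemma 1. Put $t_j=a_j-a_{j-1}$.

A set $X$ is *$j$-tight* if $m_j(X)=p_j(X)$. An integer vector $x$ is *$j$-removable* if $0\le x\le m_j$ and $m_j-x$ is a $p_{j-1}$-transversal. For instance, $m_j-m_{j-1}$ is $j$-removable.

**Claim 4.** *Let $x$ be $j$-removable, where $1\le j\le n$. Then:*

1. *$x$ is a 0–1 vector;*
2. *every set $X$ with $(m_j-x)(X)=p_{j-1}(X)$ contains a $j$-tight set;*
3. *if $j<n$, then $x$ is $(j+1)$-removable.*

*Proof.* Put $\sigma=m_j-p_j$. Removability means that $x(U)\le\sigma(U)+1$ for all $U$. Every vertex of the support of $x$ lies in a $j$-tight set, by Lemma 1. This proves statement 1.

In statement 2 we have $x(X)=\sigma(X)+1\ge1$. Choose a $j$-tight set $T$ with $x(X\cap T)\ge1$. Then

$$\sigma(X-T)\ge x(X-T)-1\ge\sigma(X)-m_j(X\cap T).$$

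Since $m_j(X\cap T)\ge1$, inequality (6) fails for $X$ and $T$. Hence (5) holds. As $\sigma(X\cup T)\ge x(X)-1=\sigma(X)$, we obtain $\sigma(X\cap T)=0$.

For statement 3 we need $(m_{j+1}-x)(X)\ge p_j(X)$ for all $X$. This is clear unless $(m_j-x)(X)=p_{j-1}(X)$. In that case $X$ contains a $j$-tight set $T$, and $m_{j+1}(T)\ge p_{j+1}(T)=m_j(T)+1$. This supplies the missing unit. □

We shall construct $e$, together with vectors $y_j$ for $1\le j\le n$, so that $y_j(V)\le b_j$ and

$$y_j\text{ is a }p_{j-1}\text{-transversal, and }y_j(X)\ge p_j(X)\text{ whenever }X\cap e=\emptyset.\tag{9}$$

Observe that if $S\subseteq e$ and $\chi_S$ is $j$-removable, then $y_j=m_j-\chi_S$ satisfies (9).

Given (9), call $X$ *bad for $j$* if $e\subseteq X$ and $y_j(X)<p_j(X)$. If no set is bad for $j$, then $y_j$ is a transversal of $p_j-d_e$, and so $\alpha(p_j-d_e)\le b_j$.

**Claim 5.** *If $X$ is bad for $j$, then $p(X')\le p(X)$ for all $X'\subseteq X$. Moreover, $X\cup Y$ is a maximizer for every core $Y$ that meets $e$.*

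*Proof.* If $p(X')>p(X)$, then $y_j(X)\ge y_j(X')\ge p_{j-1}(X')\ge p_j(X)$, a contradiction.

The set $Y-X$ is a proper subset of the core $Y$, so $p(Y-X)<M$. Since $p(X-Y)\le p(X)$, inequality (4) fails for $p$. Thus (3) holds, and $p(X\cap Y)\le p(X)$ gives $p(X\cup Y)=M$. □

**Case 1: $t_1\le\nu$.** Let $i\le n$ be largest with $t_1,\dots,t_i\le\nu$, and put $x=m_i-m_{i-1}$. If $i=n$, let $e$ be the support of $x$.

If $i<n$, then $x$ is $(i+1)$-removable by Claim 4. By Lemma 1, a minimal $p_i$-transversal below $m_{i+1}-x$ has total $a_i$. So $x$ can be increased, one unit at a time, to an $(i+1)$-removable vector of any total from $t_i$ to $t_{i+1}$. We have $t_i\le\nu<t_{i+1}$, so we may stop at total $\nu$. By Claim 4 the result is $\chi_e$ for a set $e$ of size $\nu$.

For $i<j\le n$, put $y_j=m_j-\chi_e$. By Claim 4, $\chi_e$ is $j$-removable. Hence (9) holds, and $y_j(V)=a_j-\nu$.

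For $j\le i$, put $y_j=m_{j-1}$, so that $y_j(V)=a_{j-1}$. To verify (9), we must show that $e$ meets every $(j-1)$-tight set $X$. By repeated use of statement 2 of Claim 4, $X$ contains an $(i-1)$-tight set $T$. Since $m_i(T)>m_{i-1}(T)$, the set $T$ meets the support of $x$, and hence it meets $e$.

The $0$-tight sets are the maximizers, so $e$ meets every maximizer. In particular $|e|\ge2$. If $X$ were bad, then for any core $Y$, Claim 5 would make $V-(X\cup Y)$ a maximizer disjoint from $e$. So there is no bad set, and both (a) and (b) hold.

**Case 2: $t_1>\nu$.** By minimality, $m_1=\chi_Z$ for a set $Z$ consisting of one vertex from each core. Thus $|Z|=t_1$. Choose $S\subset Z$ with $|S|=\nu$.

- For (a), put $e=S$. If $t_1\ge\nu+2$, choose $S$ so that it is not a trace, which is possible by Lemma 3.
- For (b), put $e=S+z$ for some $z\in Z-S$.

The vector $\chi_S$ is $1$-removable, so by Claim 4 it is $j$-removable for all $1\le j\le n$. Put $y_j=m_j-\chi_S$. Then (9) holds, and $y_j(V)=a_j-\nu$.

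Suppose that $X$ is bad for $j$. Let $Y$ and $Y'$ be distinct cores meeting $S$. By Claim 5, $X\cup Y$ is a maximizer. It meets $Y'$ and therefore contains it, so $Y'\subseteq X$. In the same way $Y\subseteq X$. Claim 5 now gives $p(X)=M$, and hence

$$j-1\ge y_j(X)\ge y_j(Y)+y_j(Y')\ge2(j-1).$$

It follows that $j=1$ and $y_1(X)=0$. In other words, $X$ is a maximizer with $X\cap Z=S$.

In (b) this is impossible, because $z\in X$. In (a) it forces $t_1=\nu+1$, so that $b_1=y_1(V)=1$. Adding one unit to $y_1$ at a vertex of $e$ then gives a transversal of $p_1-d_e$ of total 2. □

## 6. Augmentation

We can now prove the main result.

**Theorem 1.** *Let $H$ be a $\rho$-linked hypergraph, $r$ a tame requirement function, and $\nu_1,\nu_2,\dots$ integers, each at least $\max\{2,\rho-1\}$. There are hyperedges $e_1,e_2,\dots$ with $|e_i|\le\nu_i$, where $e_i$ depends only on $H$, $r$ and $\nu_1,\dots,\nu_i$, such that the following are equivalent for all integers $\gamma\ge0$ and $k$.*

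*(i) $H+e_1+\dots+e_\gamma$ covers $r+k$.*

*(ii) $H$ can be made to cover $r+k$ by adding some $\gamma$ hyperedges of sizes at most $\nu_1,\dots,\nu_\gamma$, respectively.*

*(iii) Every subpartition $\{X_1,\dots,X_l\}$ of $V$ satisfies*

$$\sum_{j=1}^{l}\bigl(r(X_j)+k-d_H(X_j)\bigr)\le\sum_{i=1}^{\gamma}\min\{\nu_i,l\}.\tag{10}$$

**Proof.** Let $e_i$ be given by Lemma 4(a), applied to $H+e_1+\dots+e_{i-1}$ with $\nu=\nu_i$. This hypergraph is $\rho$-linked, and hence $(\nu_i+1)$-linked.

Clearly (i) implies (ii). A hyperedge of size at most $\nu_i$ crosses at most $\min\{\nu_i,l\}$ of $l$ disjoint sets, so (ii) implies (iii).

It remains to show that (iii) implies (i). For a finite multiset $N$ of sizes and an integer $h\ge0$, let $c_h(N)$ be the sum that remains when the $h$ largest elements of $N$ are deleted. For $h\ge|N|$ this is $0$. Then

$$\sum_{\nu\in N}\min\{\nu,l\}=\min_{h\ge0}\bigl(hl+c_h(N)\bigr).$$

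Put $q=r+k-d_H$ and $N=\{\nu_1,\dots,\nu_\gamma\}$. By the last identity, (iii) is equivalent to

$$\alpha(q-h)\le c_h(N)\quad\text{for all }h\ge0.\tag{11}$$

We use induction on $\gamma$. If $\gamma=0$, then (11) says that $\alpha(q)=0$, so $H$ covers $r+k$.

Let $\gamma\ge1$, and obtain $N'$ from $N$ by deleting one copy of $\nu_1$. Deleting the largest elements leaves the smallest sum, so

$$c_h(N')\ge\max\{c_h(N)-\nu_1,\ c_{h+1}(N)\}.$$

The function $q-h$ is one of the functions $p_j$ of Section 5. By (11), the corresponding number $b_j$ satisfies

$$b_j=\max\{\alpha(q-h)-\nu_1,\ \alpha(q-h-1)\}\le c_h(N').$$

All sizes are at least 2, so $c_h(N')\ne1$. Thus both alternatives of Lemma 4(a) give

$$\alpha(q-d_{e_1}-h)\le c_h(N').$$

This is (11) for $H+e_1$ and $N'$, and the induction hypothesis completes the proof. □

Enlarging a hyperedge never decreases a cut. So the sizes can be made exactly $\nu_i$ whenever $\nu_i\le|V|$.

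Taking $r=r_{\mathcal F}$ gives the result on parity families.

**Theorem 2.** *Let $H$ be $\rho$-linked, let $\mathcal F$ be a nonempty symmetric parity family, and let $\nu_i\ge\max\{2,\rho-1\}$ for all $i$. Hyperedges $e_i$ with $|e_i|\le\nu_i$ can be chosen, each without knowledge of the later sizes, so that for every $\gamma$*

$$\lambda_{\mathcal F}(H+e_1+\dots+e_\gamma)=\min\left\lfloor\frac1l\left(\sum_{j=1}^{l}d_H(X_j)+\sum_{i=1}^{\gamma}\min\{\nu_i,l\}\right)\right\rfloor .$$

*Here the minimum is over all nonempty subpartitions $\{X_1,\dots,X_l\}\subseteq\mathcal F$. No other choice of $\gamma$ hyperedges within these sizes gives a larger value.* □

When all sizes are equal, the condition simplifies.

**Theorem 3.** *Let $\nu\ge2$, let $H$ be $(\nu+1)$-linked, and let $r$ be a tame requirement function. Put $q=r+k-d_H$. The minimum number of hyperedges of size at most $\nu$ whose addition makes $H$ cover $r+k$ is*

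$$\max\Bigl\{\max_X q(X),\ \bigl\lceil\alpha(q)/\nu\bigr\rceil\Bigr\}.$$

*Optimal solutions for all $k$ can be taken as initial segments of one sequence.*

**Proof.** The inequalities (10) with $l\le\nu$ are together equivalent to $\max q\le\gamma$. Given these, the inequalities with $l>\nu$ are equivalent to $\alpha(q)\le\gamma\nu$. Apply Theorem 1 with $\rho=\nu+1$. □

For $\nu=2$ the first term is redundant, as the subpartition $\{X,V-X\}$ shows. So for a connected graph and $r=r_{\mathcal F}$, Theorem 3 gives Theorem 5 of [13], together with nested optimal solutions. With $\mathcal F$ the family of $T$-odd sets, it solves the minimum $T$-cut augmentation problem for hyperedges of size at most $\nu$ in every $(\nu+1)$-linked hypergraph.

The assumptions on $H$ and $r$ can be dropped at the price of one more vertex in each hyperedge. Indeed, using part (b) of Lemma 4 in the proof of Theorem 1 gives the following.

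**Theorem 4.** *Let $H$ be any hypergraph, $r$ any requirement function, and $\nu_i\ge2$ for all $i$. Hyperedges $e_i$ with $|e_i|\le\nu_i+1$ can be chosen, each without knowledge of the later sizes, so that $H+e_1+\dots+e_\gamma$ covers $r+k$ whenever (10) holds for all subpartitions.* □

The proofs are algorithmic when a bound $n$ on the total number of new hyperedges is known. Condition (10) with $l=1$ gives $\max q\le n$, so Lemma 4 is needed only for $j\le n$.

Suppose that we can maximize $p(X)-m(X)$ over the sets $X$ that contain some given vertices and avoid some others. This can be done by maximum flows for local requirements, and by the algorithm of Goemans and Ramakrishnan [7] for a parity family given by a membership test. The vectors in Lemma 4 are then found by changing one coordinate at a time, and the set in Lemma 3 is found with $O(|V|^2)$ trace tests. Hence each $e_i$ is computed with a number of maximizations that is polynomial in $|V|$ and $n$.

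**Example.** For every $\nu\ge2$, the formula fails in some connected hypergraph of rank $\nu+2$, already for a symmetric parity family.

Let $V$ consist of a set $L$ of $\nu+1$ vertices and of pairs $\{u_i,v_i\}$ for $1\le i\le\nu-1$. For each $i$, let $H$ contain the hyperedge $L+v_i$ and $\nu-1$ copies of the edge $u_iv_i$. Let $\mathcal F$ consist of the sets that split $L$ or split one of the pairs. This is a symmetric parity family. Take $k=\nu$, $\gamma=2$ and $\nu_1=\nu_2=\nu$.

Every member of $\mathcal F$ has degree at least $\nu-1$. Those of degree $\nu-1$ meet the set $Z=L\cup\{u_1,\dots,u_{\nu-1}\}$, which has $2\nu$ vertices. So the left side of (10) is at most $\min\{l,2\nu\}$, and (10) holds.

On the other hand, every vertex of $Z$ has degree $\nu-1$ and must lie in a new hyperedge. Two hyperedges $e_1,e_2$ of size at most $\nu$ must therefore partition $Z$, and both of them meet $L$. The set $e_1\cup\{v_i:u_i\in e_1\}$ then belongs to $\mathcal F$, has degree $\nu-1$ in $H$, and is crossed by neither $e_1$ nor $e_2$.
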